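# A SHARP POINTWISE BOUND FOR THE MULTIPLIER OF A PURE STATE CONSTRAINT IN LINEAR-QUADRATIC PARABOLIC BOUNDARY CONTROL IN DIMENSIONS TWO AND THREE

Claude

*Autonomous unpublished manuscript*

#### Abstract

Boundary control of the heat equation is studied in a smooth bounded domain of dimension two or three, with a tracking functional, a quadratic control cost, and a pointwise upper bound on the boundary values of the state. The control acts on the whole boundary and may be subject to a compatible lower bound. For sufficiently regular data, the Lagrange multiplier of the state constraint, a priori a measure, is shown to be a function with $0\le\bar\mu\le C(T-t)^{-1/2}$. This rate cannot be improved, and $\bar\mu$ may be discontinuous.

## 1 INTRODUCTION

The subject of this paper is the control problem

$$(\mathcal P)\qquad \min\ J(u)=\frac{\alpha_\Omega}{2}\int_\Omega (y(T)-y_\Omega)^2dx+\frac{\alpha_Q}{2}\int_Q (y-y_Q)^2dxdt+\frac12\int_\Sigma (u-u_d)^2d\sigma dt$$

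with the state equation

$$y_t-\Delta y+dy=0\ \text{ in }Q,\qquad \partial_\nu y+by=u\ \text{ on }\Sigma,\qquad y(0)=0\ \text{ in }\Omega, \tag{1.1}$$

and the constraints

$$y\le c\ \text{ on }\bar\Sigma,\qquad u\ge u_a\ \text{ a.e. on }\Sigma .$$

Here $\Omega\subset\mathbb R^N$ is a bounded domain with boundary $\Gamma$, $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, and $u\in L^\infty(\Sigma)$. We assume throughout:

- **(A1)** $N\in\{2,3\}$, $\Gamma$ is of class $C^\infty$, and $d\in C^\infty(\bar\Omega)$, $b\in C^\infty(\Gamma)$ are nonnegative.
- **(A2)** $\alpha_\Omega,\alpha_Q\ge0$ are constants, $y_\Omega\in C(\bar\Omega)$, $y_Q$ is Hölder continuous on $\bar Q$, and $u_d\in C^{2,1}(\bar\Sigma)$ (two derivatives in $x$, one in $t$).
- **(A3)** $c\in C^\infty(\bar Q)$, $c_t-\Delta c+dc\ge0$, and $c(\cdot,0)>0$ on $\bar\Omega$. With $u_c:=\partial_\nu c+bc$, the constant $u_a$ satisfies $-\infty\le u_a<\min_{\bar\Sigma}u_c$.

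For $u_a=-\infty$, (A3) admits every smooth bound on $\bar\Sigma$ that is positive at $t=0$. Indeed, continue it to $[-1,0]$ as a smooth nonnegative function vanishing near $t=-1$, and solve the Dirichlet problem. Also covered is the heating problem with $u\ge0$, $b>0$ and a constant $c>0$. By the maximum principle, the state constraint is equivalent to $y\le c$ in $\bar Q$.

The multiplier of a pure state constraint is in general a measure, see Casas [6] and, for recent work on parabolic boundary control, [7]. Bergounioux and Tröltzsch [2], [3] obtained multipliers in $L^\infty$ for linear problems with the mixed constraint $0\le u\le c+y$, $c\ge0$. This was extended in [18], [19], and it is a main reason for replacing state constraints by mixed ones, as in [15]. For pure constraints and distributed control, the measure can have a singular part [1], although some extra regularity is available [8], [9]. In elliptic problems, $L^2$-multipliers appear if the control cost is changed to an energy norm [11].

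We show that in $(\mathcal P)$ the pure constraint already has a multiplier which is bounded before the final time. More precisely, by Theorem 6.1,

$$0\le\bar\mu(x,t)\le C\,(T-t)^{-1/2}\qquad\text{a.e. on }\Sigma. \tag{1.2}$$

We know of no earlier pointwise bound of this kind in parabolic boundary control. Section 7 shows that it is optimal. The proof needs the quadratic control cost, and the case $N\ge4$ is left open.

To leading order, $(\mathcal P)$ is an obstacle problem on $\Sigma$ for the operator $(\Delta_\Gamma^2-\partial_t^2)^{1/2}$. Unlike the integral equation in [3], this operator has no comparison principle. Otherwise the Lévy–Khintchine formula would force its symbol $(|\xi|^4+\tau^2)^{1/2}$ to equal $|\xi|^2+|\tau|$.

As a substitute, we make the operator local by adding a variable, as in [5], and prove in Section 3 that it is positive with its fundamental solution as a weight. This notion is due to Maz'ya [14], who introduced it for elliptic equations of higher order. We apply it to the time derivative of the state, which also plays the main role in the Stefan problem [4]. Weighted positivity only makes the contributions of the dyadic scales square summable. Section 4 shows that they are summable, and this leads to (1.2).

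Let $G(x,x',t)\ge0$ be the Green's function of (1.1), extended by zero to $t\le0$. We use the following outcome of the classical parametrix construction, see [12], [17] and, for surfaces, [16]. For $x,x'\in\Gamma$, $G$ is smooth except at $x=x'$, $t=0$. In a chart of $\Gamma$ with metric $g$,

$$G(x,x',t)=t^{-N/2}\,\mathcal G\Big(x,\frac{x-x'}{\sqrt t},\sqrt t\Big),\qquad \mathcal G(x,v,0)=2(4\pi)^{-N/2}e^{-g_x(v,v)/4}, \tag{1.3}$$

where $\mathcal G$ is smooth up to $\sqrt t=0$ and decreases rapidly in $v$ together with all its derivatives.

## 2 THE INTEGRAL OPERATOR

Put $n=N-1$, $\varrho(x,t)=(|x|^4+t^2)^{1/4}$ and $B_r=\{\varrho<r\}$. The derivative $\partial_x^\beta\partial_t^j$ is said to have weight $|\beta|+2j$. The letters $C$ and $\kappa$ denote positive constants.

Multiply $G$ by a smooth, nonnegative, compactly supported function of $t$ which equals one near $[0,T]$, and define on $\Gamma\times\mathbb R$

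$$(Ku)(x,t)=\int_{\mathbb R}\int_\Gamma G(x,x',t-t')\,u(x',t')\,d\sigma(x')dt'.$$

Its adjoint is $K^\top$. Functions on $\Sigma$ are extended by zero, so that $y=Ku$ on $\Sigma$.

For $p>N+1$, the mapping $u\mapsto y$ is continuous from $L^p(\Sigma)$ to a Hölder space on $\bar Q$. Hence $K^\top$ maps weakly\* convergent sequences of measures on $\bar\Sigma$ to convergent sequences in $L^1(\Sigma)$. By solving a Dirichlet problem, we can write every $f\in C^\infty(\bar\Sigma)$ that vanishes near $t=0$ as $f=Kv$ with smooth $v$.

Let $[\xi,\tau]=(1+|\xi|^4+\tau^2)^{1/4}$, and let $S^m$ be the class of symbols with

$$|\partial_x^\gamma\partial_\xi^\beta\partial_\tau^j\,p(x,\xi,\tau)|\le C_{\gamma\beta j}\,[\xi,\tau]^{m-|\beta|-2j}. \tag{2.1}$$

We need these standard facts on the operators $\mathrm{Op}(p)$, cf. [17]:

- Up to terms of one order less, composition multiplies the symbols and passing to the adjoint conjugates them.
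- Elliptic operators are hypoelliptic.
- Off the diagonal, a derivative of weight $l$ of the kernel is bounded by

$$C\varrho(x-x',t-t')^{-n-2-m-l},\qquad\text{provided that } n+2+m+l>0. \tag{2.2}$$

In a chart we write $q=\sum g^{ij}(x)\xi_i\xi_j$ and $\lambda=(1+q^2+\tau^2)^{1/2}\in S^2$.

**Lemma 2.1** *In local coordinates, $K=\mathrm{Op}(k_1)$ with an elliptic $k_1\in S^{-1}$, and $KK^\top=\mathrm{Op}(\lambda^{-1}+k_3)$ with $k_3\in S^{-3}$.*

Proof: The leading term of (1.3), taken with the density of $d\sigma$ at $x$, has for $\xi\neq0$ the Fourier transform

$$\int_0^\infty(\pi t)^{-1/2}e^{-t(q+i\tau)}dt=(q+i\tau)^{-1/2}.$$

The derivatives of weight $l$ of the remainder with respect to $(x-x',t)$ are $O(\varrho^{-n-l})$, and they depend smoothly on $x$. By dyadic decomposition, the remainder has a symbol in $S^{-2}$. Finally, $|q+i\tau|^{-1}$ agrees with $\lambda^{-1}$ up to lower order terms. ∎

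We add a variable $z\ge0$ of weight two and put

$$\varrho=(|x|^4+t^2+z^2)^{1/4},\qquad B_r^+=\{\varrho<r,\ z>0\}.$$

The volume of $B_r^+$ is a multiple of $r^{n+4}$, and $B_r$ is its flat boundary. Let $P^m$ be the class of families $p_z$ that satisfy (2.1) with an additional factor $\exp(-\kappa z[\xi,\tau]^2)$. If $p\in S^m$, then $e^{-z\lambda}p\in P^m$.

**Lemma 2.2** *For $p_z\in P^m$,*

$$\int_{B_1^+}|\mathrm{Op}(p_z)f|^2\le C\int[\xi,\tau]^{2m-2}|\hat f|^2d\xi d\tau. \tag{2.3}$$

*If $m=1$ and $\rho\le1$, then*

$$\int_{B_\rho^+}|\mathrm{Op}(p_z)f|^2\le C\rho^{n+2}\|f\|_\infty^2. \tag{2.4}$$

Proof: For the Fourier multipliers $\partial_x^\gamma p_z(x',\cdot,\cdot)$ with fixed $x'$, (2.3) follows from Plancherel's theorem and integration in $z$. Sobolev's inequality in $x'$ gives the general case.

To get (2.4), apply (2.3) to the part of $f$ in $B_{2\rho}$. By (2.2), the other part contributes at most $C\|f\|_\infty/\rho$ at each point of $B_\rho^+$. ∎

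**Lemma 2.3** *Let $\mu\ge0$ be a finite measure with compact support in $\Gamma\times(0,T]$, and let $K^\top\mu\in L^\infty(\Sigma)$. Then every parabolic ball of radius $\rho$ has $\mu$-measure at most $C\rho^{n+1}$. In particular, $\mu$ has no atoms and $\mu(\Gamma\times\{T\})=0$.*

Proof: Let the ball have its centre at $(x_0,t_0)\in\operatorname{supp}\mu$, and let $\rho$ be small. By (1.3), $K^\top\mu$ is at least $\kappa\rho^{-N}$ times the measure of the ball on the set $|x-x_0|<\rho$, $2\rho^2<t_0-t<3\rho^2$. This gives the estimate. The set $\Gamma\times\{T\}$ is covered by $C\rho^{-n}$ balls of radius $\rho$. ∎

## 3 A POSITIVITY PRINCIPLE

In this section and the next, $\nabla$ and $\Delta$ act on $x\in\mathbb R^n$. Integrals without a domain are taken over $\{z>0\}$. We write

$$\nabla'=(\partial_t,\partial_z),\qquad DU=(\nabla^2U,\nabla'U),\qquad s=(t^2+z^2)^{1/2},$$

$$\mathfrak a_0(U,\psi)=\int(\Delta U\,\Delta\psi+\nabla'U\cdot\nabla'\psi).$$

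Test functions are smooth up to $z=0$ and have bounded support. They need not vanish at $z=0$.

With the heat kernel $H$ of $\mathbb R^n$, define

$$E=\int_0^\infty\frac{H(x,\sqrt{s^2+v^2})}{\sqrt{s^2+v^2}}\,dv .$$

This function is even in $z$, positive and smooth off the origin, and homogeneous of degree $-n$. Thus $E\ge\kappa\varrho^{-n}$, and its derivatives of weight $l$ are $O(\varrho^{-n-l})$.

The Fourier transform of $E$ in $x$ is the Bessel function $K_0(s|\xi|^2)$. Therefore $(\Delta^2-\partial_t^2-\partial_z^2)E=2\pi\delta_0$ in $\mathbb R^{n+2}$. Even reflection gives

$$\mathfrak a_0(E,\psi)=\pi\psi(0)\quad\text{for all test functions }\psi. \tag{3.1}$$

The next lemma is the only place where $N\le3$ is needed.

**Lemma 3.1** *For $n=1,2$ and $s>0$,*

$$\frac{(sE)_s}{s}-\Delta E-\frac{|\nabla E|^2}{E}\ \ge\ \frac1{225}\,\frac Es .$$

Proof: Put $k=n/2\le1$ and $\eta=|x|^2/(4s)$. The substitution $\omega=s/\sqrt{s^2+v^2}$ gives

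$$E=(4\pi s)^{-k}\int_0^1\frac{\omega^{k-1}e^{-\eta\omega}}{\sqrt{1-\omega^2}}\,d\omega .$$

Let $\langle\cdot\rangle$ denote the mean with respect to this integrand, and put $m(\eta)=\langle\omega\rangle$. For the density $(1-\omega^2)^{-1/2}$, the mean of $\omega$ is $2/\pi$. Since $\omega^{k-1}e^{-\eta\omega}$ is nonincreasing, $m\le2/\pi<2/3$.

Differentiation yields

$$\frac{(sE)_s}{E}=1-k+\eta m,\qquad \frac{s\Delta E}{E}=\eta\langle\omega^2\rangle-km,\qquad \frac{s|\nabla E|^2}{E^2}=\eta m^2 .$$

The function $\omega^k\big(\frac{1-\omega}{1+\omega}\big)^{1/2}e^{-\eta\omega}$ vanishes at $0$ and $1$. Integrating its derivative, we find

$$k(1-m)-\eta m+\eta\langle\omega^2\rangle=\Big\langle\frac{\omega}{1+\omega}\Big\rangle. \tag{3.2}$$

So $s/E$ times the left-hand side of the assertion equals $\langle(1+\omega)^{-1}\rangle-\eta m^2$. By Jensen's inequality, this is at least

$$\frac{1-f(\eta)}{1+m},\qquad f(\eta):=\eta m^2(1+m).$$

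It remains to show that $f\le134/135$.

We have $f(0)=0$, and $m=O(1/\eta)$ as $\eta\to\infty$ by Watson's lemma. Hence $f$ attains its maximum at some $\eta>0$, and there $\eta m'=-m(1+m)/(2+3m)$. On the other hand, $m'=m^2-\langle\omega^2\rangle$ and (3.2) give

$$\eta m'=(1-m)(k-\eta m)-\Big\langle\frac\omega{1+\omega}\Big\rangle\le(1-m)(1-\eta m)-\frac m2 .$$

At the maximum, therefore,

$$1-\eta m\ge\frac{m^2}{2(1-m)(2+3m)}\ge\frac6{25}m^2,$$

and $f\le m(1+m)(1-\frac6{25}m^2)$. This polynomial increases on $[0,1]$, and its value at $2/3$ is $134/135$. ∎

**Theorem 3.1 (Positivity principle)** *For $n=1,2$ there is $\kappa>0$ such that all test functions $U$ satisfy*

$$\mathfrak a_0(U,EU)\ge\kappa\,\|U\|_*^2,\qquad \|U\|_*^2:=\int\varrho^{-n}\big(|DU|^2+\varrho^{-2}|\nabla U|^2\big).$$

Proof: Put $Y=E^{-1}\operatorname{div}(E\nabla U)$. The product rule gives

$$\mathfrak a_0(U,EU)=\frac12\mathfrak a_0(E,U^2)+\int\Big\{E(|\nabla'U|^2+Y^2)-\Delta E\,|\nabla U|^2-\frac{(\nabla E\cdot\nabla U)^2}{E}\Big\}.$$

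The first term is nonnegative by (3.1). We use polar coordinates in $(t,z)$ and integrate by parts, first in $x$ and then in $s$:

$$2\int EYU_s=-\int E\,\partial_s|\nabla U|^2=\int\frac{(sE)_s}{s}|\nabla U|^2 .$$

Moreover, $|\nabla'U|^2+Y^2\ge2YU_s$ and $|(sE)_s|\le CE$. By Lemma 3.1, we get for $0<\delta<1$

$$\mathfrak a_0(U,EU)\ge\delta\int E(|\nabla'U|^2+Y^2)+\Big(\frac1{225}-C\delta\Big)\int\frac Es|\nabla U|^2 .$$

Fix a small $\delta$. The assertion now follows from $s\le\varrho^2$, from $|Y-\Delta U|\le C\varrho^{-1}|\nabla U|$, and from the identity

$$\int E|\nabla^2U|^2=\int\big\{E(\Delta U)^2+\Delta E\,|\nabla U|^2-\nabla^2E(\nabla U,\nabla U)\big\}.\qquad∎$$

## 4 A LOCAL ESTIMATE

Let $L=\sum g^{ij}(x)\partial_i\partial_j$ with $g^{ij}(0)=\delta_{ij}$, and put

$$\mathfrak a(V,\psi)=\int(LV\,L\psi+\nabla'V\cdot\nabla'\psi).$$

We consider $V\in C^\infty(\overline{B_r^+})$, $h\in C(\overline{B_r})$, a function $F\ge0$ and a number $M>0$ such that

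$$\Big|\mathfrak a(V,\psi)-\int_{B_r}h\psi\Big|\le\int F|D\psi|\quad\text{for all test functions supported in }\{\varrho<r\}, \tag{4.1}$$

$$hV\le0\quad\text{on }B_r, \tag{4.2}$$

$$\int_{B_r^+}V^2\le M^2r^{n+4},\qquad\int_{B_\rho^+}F^2\le M^2r^{-2}\rho^{n+2}\quad(0<\rho\le r). \tag{4.3}$$

No bound on the size of $h$ is assumed.

**Theorem 4.1** *Let $n=1,2$. There are $r_0$ and $C$, depending only on the Lipschitz constant of $(g^{ij})$, with the following property. Suppose that $r\le r_0$ and (4.1)–(4.3) hold. Let $\Psi$ be supported in $B_{r/8}$ and smooth off the origin, and let its derivatives of weight $l=0,1,2$ be bounded by $\varrho^{-n-l}$. Then*

$$\Big|\int_{B_r}\Psi h\Big|\le CM .$$

Proof: After the dilation $(x,t,z)\mapsto(rx,r^2t,r^2z)$, we may assume that $r=1$ and $|g^{ij}-\delta_{ij}|\le\delta|x|$, where $\delta$ is as small as we wish.

For $j\ge1$ let $r_j=2^{-j}$, let $v_j$ be the mean of $V$ over $B_{r_j}^+$, and put

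$$e_j=r_j^{-n}\int_{B_{r_j}^+}\big(|DV|^2+r_j^{-2}|\nabla V|^2\big)+r_j^{-n}\int_{B_{r_j}}|hV|+M^2r_j^2,\qquad R_j=\sum_{i\ge j}e_i .$$

Poincaré's inequality and (4.3) give

$$r_j^{-n-4}\int_{B_{r_j}^+}(V-v_j)^2+r_j^{-n}\int_{B_{r_j}^+}F^2\le Ce_j. \tag{4.4}$$

*Step 1: $e_1+v_1^2\le CM^2$.* Take a cut-off function $\zeta$ equal to one on $B_{1/2}^+$. Put $U=\zeta^2V$ and insert $\psi=\zeta^4V$ in (4.1). Both $\zeta^2DV$ and $\zeta^{-2}D\psi$ differ from $DU$ by $O(\zeta|\nabla V|+|V|)$. Integration by parts gives

$$\mathfrak a(U,U)\ge\frac12\int|DU|^2,\qquad\int\zeta^2|\nabla V|^2\le C\int_{B_1^+}|V|\,(|DU|+|V|).$$

By (4.2), (4.3) and Young's inequality,

$$\int(|DU|^2+\zeta^2|\nabla V|^2)+\int_{B_1}\zeta^4|hV|\le CM^2.$$

The bound for $v_1$ follows from (4.3).

*Step 2: $R_j\le C(e_j+v_j^2)$.* Now let $\zeta$ be a cut-off function of scale $r_j$, supported in $\{\varrho<r_j\}$ and equal to one on $B_{r_j/2}^+$. Put $U=\zeta V$ and $\psi=\zeta EU$.

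This $\psi$ may be used in (4.1). Indeed, $\psi=O(\varrho^{-n})$ and $D\psi=O(\varrho^{-n-2})$, and $F\varrho^{-n-2}$ is integrable by (4.3). So we can cut out the origin and pass to the limit.

The field $\varrho^{-n-3}(x,2t,2z)$ is tangent to $\{z=0\}$ and has divergence $\varrho^{-n-3}$. This yields Hardy's inequality

$$\int\varrho^{-n-3}U^2\le C\int\varrho^{1-n}\big(\varrho^{-2}|\nabla U|^2+|\nabla'U|^2\big).$$

Consequently,

$$\int\varrho^{n+1}\big(|D(EU)|^2+|D\psi|^2\big)\le Cr_j\|U\|_*^2 .$$

By (4.3), the integral of $\varrho^{-n-1}F^2$ over $B_{r_j}^+$ is at most $CM^2r_j$. The Cauchy–Schwarz inequality now gives

$$\int F|D\psi|\le CMr_j\|U\|_*,\qquad|\mathfrak a(U,EU)-\mathfrak a_0(U,EU)|\le C\delta\|U\|_*^2 .$$

The integrands of $\mathfrak a(V,\psi)$ and $\mathfrak a(U,EU)$ agree on $B_{r_j/2}^+$. On the rest of $B_{r_j}^+$ they are bounded by

$$Cr_j^{-n}\big(|DV|^2+r_j^{-2}|\nabla V|^2+r_j^{-4}V^2\big).$$

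By (4.4), the two forms differ by at most $C(e_j+v_j^2)$. For small $\delta$, Theorem 3.1, (4.1) and (4.2) therefore imply

$$\|U\|_*^2+\int_{B_1}\zeta^2E|hV|\le C(e_j+v_j^2).$$

Since $\sum_{r_i>\varrho}r_i^{-n}\le C\varrho^{-n}$, the left-hand side plus $M^2r_j^2$ dominates $\kappa R_{j+1}$. This proves the claim.

*Step 3: Summation.* We split $\Psi$ by a dyadic partition of unity and extend the pieces by cut-off functions in $z$. Then $\Psi=\sum_{j\ge1}\psi_j$ on $B_1\setminus\{0\}$, where $\psi_j$ is a test function supported in $\{\varrho<r_j\}$ and

$$|\psi_j|+r_j|\nabla\psi_j|+r_j^2|D\psi_j|\le Cr_j^{-n}.$$

Put $I_j=\int_{B_1}h\psi_j$. Inserting $\psi_j$ and $\psi_j(V-v_j)$ in (4.1) and using (4.4), we obtain

$$|I_j|\le Ce_j^{1/2},\qquad\Big|\int_{B_1}h\psi_j(V-v_j)\Big|\le Ce_j .$$

The definition of $e_j$ gives $\int_{B_1}|hV\psi_j|\le Ce_j$. Hence also $|v_jI_j|\le Ce_j$. Combining the two bounds for $I_j$ with Step 2,

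$$|I_j|\le\frac{Ce_j}{(e_j+v_j^2)^{1/2}}\le C\,\frac{R_j-R_{j+1}}{R_j^{1/2}}\le C\big(R_j^{1/2}-R_{j+1}^{1/2}\big).$$

The sum telescopes, and $\sum|I_j|\le CR_1^{1/2}\le CM$ by Steps 1 and 2. ∎

## 5 THE PENALIZED PROBLEM

In this section, $\bar u\in L^\infty(\Sigma)$ satisfies $\bar w:=c-K\bar u\ge0$ on $\bar\Sigma$. The active set $\mathcal A=\{\bar w=0\}$ is a compact subset of $\Gamma\times(0,T]$, and $\bar\mu\ge0$ is a finite measure on $\mathcal A$. We assume:

**(H)** The function $a:=\bar u+K^\top\bar\mu$ belongs to $L^\infty(\Sigma)$. In the intersection of $\Sigma$ with a neighbourhood of $\mathcal A$, it is of class $C^{2,1}$ and

$$|a_t|+|\nabla^2a|+|\nabla a|^2\le\frac C{T-t}. \tag{5.1}$$

By (H), $K^\top\bar\mu$ is bounded, so Lemma 2.3 applies to $\bar\mu$.

We mollify $a$ in charts, using only its values at earlier times. This gives uniformly bounded functions $a_\varepsilon\in C^\infty(\bar\Sigma)$ which converge to $a$ in every $L^p$, $p<\infty$. They satisfy (5.1) uniformly in a smaller neighbourhood of $\mathcal A$.

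Choose $\beta\in C^\infty(\mathbb R)$ with $\beta=0$ on $[0,\infty)$ and $-1\le\beta'<0$ on $(-\infty,0)$, and put $B(w)=\int_w^0\beta$. Let $u_\varepsilon$ minimize the strictly convex functional

$$\frac12\|u-a_\varepsilon\|_2^2+\frac1\varepsilon\int_\Sigma B(c-Ku)$$

on $L^2(\Sigma)$. Then we have on $\Sigma$

$$u_\varepsilon=a_\varepsilon-K^\top\mu_\varepsilon,\qquad\mu_\varepsilon=\varepsilon^{-1}\beta(w_\varepsilon)\ge0,\qquad w_\varepsilon=c-Ku_\varepsilon. \tag{5.2}$$

Since $K$ and $K^\top$ improve integrability, these functions are bounded for each $\varepsilon$. By repeated use of the local Schauder estimates [13], they are smooth for $0<t<T$.

**Lemma 5.1** *As $\varepsilon\to0$, $\mu_\varepsilon$ converges weakly\* to $\bar\mu$. Every neighbourhood of $\mathcal A$ contains $\operatorname{supp}\mu_\varepsilon$ for small $\varepsilon$.*

Proof: Mollifying $\bar\mu$, we find smooth $m_j\ge0$ supported in $\bar\Sigma$ which converge weakly\* to $\bar\mu$ and satisfy the bound of Lemma 2.3 uniformly. By (2.2),

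$$\|K^\top m_j\|_2^2\le C\iint\varrho(X-X')^{-n}m_j(X)m_j(X')\le C.$$

Thus $K^\top m_j\rightharpoonup K^\top\bar\mu$ in $L^2(\Sigma)$. For every $u\in L^2(\Sigma)$ with $Ku\le c$ a.e., it follows that

$$(a-\bar u,u)=\lim(m_j,Ku)\le\int c\,d\bar\mu=(a-\bar u,\bar u).$$

So $\bar u$ is the $L^2$-projection of $a$ onto $\{Ku\le c\}$.

Comparison with $\bar u$ gives $\|u_\varepsilon-a_\varepsilon\|_2\le\|\bar u-a_\varepsilon\|_2$ and $\int B(w_\varepsilon)\le C\varepsilon$. Hence every weak limit point of $u_\varepsilon$ satisfies $Ku\le c$ and equals $\bar u$, and the convergence is strong. Consequently $K^\top\mu_\varepsilon\to K^\top\bar\mu$ in $L^2(\Sigma)$.

Put $\tilde u_\varepsilon=a_\varepsilon-\min\{K^\top\mu_\varepsilon,\|K^\top\bar\mu\|_\infty\}$ on $\Sigma$. Then $\tilde u_\varepsilon\ge u_\varepsilon$, and $\tilde u_\varepsilon\to\bar u$ in every $L^p$, $p<\infty$. Therefore $w_\varepsilon\ge c-K\tilde u_\varepsilon$, and the right-hand side converges uniformly to $\bar w$. This proves the statement on the supports.

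Finally, $\int\mu_\varepsilon Kv\to\int Kv\,d\bar\mu$ for smooth $v$. Here $Kv$ can be any smooth function vanishing near $t=0$, in particular one that equals one near $\mathcal A$. So the masses are bounded, and the weak\* convergence follows. ∎

For $X\in\bar\Sigma$ and $0<r\le1$, define

$$\Theta_\varepsilon(X,r)=\frac1r+\int_\Sigma\frac{\mu_\varepsilon(X')}{(r+\varrho(X-X'))^{n+2}}\,dX' .$$

**Lemma 5.2** *There are $r_*>0$ and $C$ such that the following holds for all small $\varepsilon$. Let $\mu_\varepsilon(\cdot,t_0)$ attain a positive maximum at $x_0$, and let $0<r\le r_*$, $32r^2\le T-t_0$. Then*

$$\mu_\varepsilon(x_0,t_0)\le C\big(\Theta+\sqrt{\Theta\mu^*}+r\mu^*\big),$$

*where $\Theta=\Theta_\varepsilon((x_0,t_0),r)$ and $\mu^*=\sup\{\mu_\varepsilon(x,t):x\in\Gamma,\ |t-t_0|\le16r^2\}$.*

Proof: We drop the index $\varepsilon$, take normal coordinates at $x_0$, and move $(x_0,t_0)$ to the origin. All symbol estimates are uniform in $x_0$. By Lemma 5.1, we can choose $r_*$ so small that $B_{4r}\subset\Sigma$ and (5.1) holds there.

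*Step 1: Localization.* Put $\tilde a=u+K^\top\mu$ on $\Gamma\times\mathbb R$. It equals $a$ on $\Sigma$ and vanishes after the final time. Before the initial time it is uniformly bounded by Lemma 5.1. We have $w=c-K\tilde a+KK^\top\mu$ on $\Sigma$.

Let $\zeta$ be a cut-off function of scale $r$, supported in $B_{4r}$ and equal to one on $B_{2r}$. Put $\mu_1=\zeta\mu$ and $a_1=\zeta a$. By (5.1), the derivatives of $a_1$ of weight at most two are $O(r^{-2})$. Lemma 2.1 gives on $B_r$

$$w=\mathrm{Op}(\lambda^{-1})\mu_1+\mathrm{Op}(k_3)\mu_1-\mathrm{Op}(k_1)a_1+\phi, \tag{5.3}$$

where $\phi=c-K((1-\zeta)\tilde a)+KK^\top((1-\zeta)\mu)$. By (2.2), the derivatives of $\phi$ of weight $l\in\{2,4\}$ are bounded on $B_r$ by $Cr^{2-l}\Theta$.

*Step 2: Extension of the time derivative.* Define

$$W=\mathrm{Op}(e^{-z\lambda}\lambda^{-1})\mu_1,\qquad\Phi=\mathrm{Op}(e^{-z\lambda}i\tau k_3)\mu_1-\mathrm{Op}(e^{-z\lambda}k_1)\partial_ta_1+\phi_t .$$

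We verify (4.1)–(4.3) for $V=W_t+\Phi$ and $h=\mu_t$. These functions are smooth. On $B_r$ we have $V=w_t$, so (5.2) gives

$$hV=\varepsilon^{-1}\beta'(w)w_t^2\le0 .$$

Next, $-W_z=\mu_1$ at $z=0$. Let $L^*$ be the formal adjoint of $L$, and put

$$F_0=(L^*L-\partial_t^2-\partial_z^2)W .$$

The leading terms cancel, because $q^2+\tau^2-\lambda^2=-1$. Thus $F_0=\mathrm{Op}(p_z)\mu_1$ with $p_z\in P^1$. Integration by parts yields

$$\mathfrak a(W_t,\psi)=\int_{B_r}h\psi-\int F_0\,\psi_t .$$

So (4.1) holds with $F=C(|F_0|+|D\Phi|)$.

Apart from $D\phi_t$, each term of $D\Phi$ is an operator of class $P^1$ applied to $\mu_1$ or to $\partial_ta_1$. By (2.4) and $\Theta\ge1/r$, we have for $\rho\le r$

$$\int_{B_\rho^+}F^2\le C(\mu^*+r^{-2})^2\rho^{n+2}+C\Theta^2r^{-4}\rho^{n+4}\le C(r\mu^*+\Theta)^2r^{-2}\rho^{n+2}.$$

By (2.2), for $f$ supported in $B_{4r}$,

$$|\mathrm{Op}(p)f|\le Cr\|f\|_\infty\quad\text{on }B_r,\qquad p\in S^{-1}. \tag{5.4}$$

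Applied for each $z$, this gives $|\Phi|\le C(r\mu^*+\Theta)$. Moreover, (2.3) with $m=0$ and (2.2) imply

$$\int_{B_r^+}W_t^2\le C\iint\varrho(X-X')^{-n}\mu_1(X)\mu_1(X')\le Cr^2\mu^*\int_{B_{4r}}\mu_1\le Cr^{n+4}\mu^*\Theta .$$

Hence (4.3) holds with $M=C(\Theta+\sqrt{\Theta\mu^*}+r\mu^*)$.

*Step 3: The maximum point.* Since $\beta$ decreases strictly on the negative axis, $w(\cdot,0)$ has a minimum at $x=0$. Thus $-\Delta w(0)\le0$.

At $x=0$, the symbol of $-\Delta\,\mathrm{Op}(\lambda^{-1})$ equals $q/\lambda$ modulo $S^{-1}$, and

$$\frac q\lambda=1-i\tau\ell-\frac1{\lambda(\lambda+q)},\qquad\ell:=\frac{-i\tau}{\lambda(\lambda+q)}\in S^{-2}.$$

The operator $\Delta\,\mathrm{Op}(k_3)$ has order $-1$. The function $\Delta\,\mathrm{Op}(k_1)a_1$ is a sum of operators of order $-1$ applied to the derivatives $\partial_x^\gamma a_1$, $|\gamma|\le2$. Applying $-\Delta$ to (5.3) and using (5.4), we arrive at

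$$\mu(0)\le\int_{B_{4r}}\Psi_0\,\partial_t\mu_1+C(r\mu^*+\Theta).$$

Here $\Psi_0$ is the kernel of $\mathrm{Op}(\ell)$ with its first argument at the origin. Its derivatives of weight $l$ are $O(\varrho^{-n-l})$.

Let $\chi$ be a cut-off function of scale $r$, supported in $B_{r/8}$ and equal to one on $B_{r/16}$. Theorem 4.1 gives $|\int\chi\Psi_0\,\mu_t|\le CM$. In the remaining part we integrate by parts in $t$:

$$\Big|\int_{B_{4r}}(1-\chi)\Psi_0\,\partial_t\mu_1\Big|\le Cr^{-n-2}\int_{B_{4r}}\mu_1\le C\Theta .\qquad∎$$

**Theorem 5.1** *Under (A1), (A3) and (H), $\bar\mu$ is a function and satisfies (1.2).*

Proof: By Lemma 2.3, the expression $\Theta(X,r)$ formed with $\bar\mu$ is at most $C_1/r$.

Fix $0<\delta<1$. For $X\in\bar\Sigma$ and $\delta\le r\le1$, the kernels in the definition of $\Theta_\varepsilon$ form a compact subset of $C(\bar\Sigma)$. By Lemma 5.1, $\Theta_\varepsilon(X,r)\le2C_1/r$ for all these $X$ and $r$ when $\varepsilon$ is small. For $r<\delta$ we have $\Theta_\varepsilon(X,r)\le(\delta/r)^{n+2}\Theta_\varepsilon(X,\delta)$. In both cases,

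$$\Theta_\varepsilon(X,r)\le2C_1\vartheta(r),\qquad\vartheta(r):=r^{-1}(1+\delta/r)^{n+1}.$$

The function $\vartheta$ decreases, and $\vartheta(r/2)\le16\vartheta(r)$.

Let $0<\hat r\le r_*$, and put

$$r(t)=\min\big\{\hat r,\sqrt{(T-t)/32}\big\},\qquad\Lambda=\sup_\Sigma\frac{\mu_\varepsilon(x,t)}{\vartheta(r(t))}<\infty .$$

If $|t-t_0|\le16r(t_0)^2$, then $r(t)\ge r(t_0)/2$. In Lemma 5.2 with $r=r(t_0)$, we thus have $\mu^*\le16\Lambda\vartheta(r)$. Taking the supremum over $t_0$, we get

$$\Lambda\le C\big(1+\sqrt\Lambda+\hat r\Lambda\big),$$

where $C$ is independent of $\varepsilon$, $\delta$ and $\hat r$. Fix $\hat r$ with $C\hat r\le1/2$. Then $\Lambda$ is bounded independently of $\varepsilon$ and $\delta$.

Letting first $\varepsilon\to0$ and then $\delta\to0$, we obtain $\bar\mu\le C/r(t)$ on $\{t<T\}$. By Lemma 2.3, there is no mass at $t=T$. ∎

## 6 NECESSARY OPTIMALITY CONDITIONS

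We return to $(\mathcal P)$. For a control $u$ with state $y$, let $p_u$ solve

$$-p_t-\Delta p+dp=\alpha_Q(y-y_Q),\qquad\partial_\nu p+bp=0,\qquad p(T)=\alpha_\Omega(y(T)-y_\Omega),$$

and put $a_u=u_d-p_u|_\Sigma$. Then $J'(u)=u-a_u$.

The function $a_u$ is continuous on $\bar\Sigma$, and $\|a_u\|_\infty\le C(1+\|y\|_\infty)$. Since $y-y_Q$ is Hölder continuous, the local Schauder estimates on cylinders of size $\sqrt{T-t}$ show that $a_u$ satisfies (5.1) on all of $\Sigma$.

Let $\bar u$ be feasible, with state $\bar y$. A finite measure $\bar\mu\ge0$ on $\bar\Sigma$ is a *Lagrange multiplier* for $\bar u$ if

$$\bar u=\max\{u_a,\ a_{\bar u}-K^\top\bar\mu\},\qquad\int_{\bar\Sigma}(c-\bar y)\,d\bar\mu=0. \tag{6.1}$$

These are the usual first order conditions. The adjoint state is $p_{\bar u}+\varphi$, where

$$-\varphi_t-\Delta\varphi+d\varphi=0,\qquad\partial_\nu\varphi+b\varphi=\bar\mu,\qquad\varphi(T)=0, \tag{6.2}$$

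so that $\varphi=K^\top\bar\mu$ on $\Sigma$. By convexity, (6.1) is sufficient for optimality.

To verify (H), we use analogues of the maximum and continuity principles for potentials. For their role in the biharmonic obstacle problem, see [10].

**Lemma 6.1** *Let $u$ be feasible, let $\mu\ge0$ be a finite measure on the active set of $u$, and let $k\ge0$. If $u<u_c$ a.e. on $\{K^\top\mu>k\}$, then $K^\top\mu\le k$ a.e. on $\Sigma$.*

Proof: Choose nonnegative $\mu_j\in C_c^\infty(\Sigma)$ converging weakly\* to $\mu$, and let $\varphi_j\ge0$ be the corresponding solutions of (6.2). Let $f$ be smooth and convex, zero on $(-\infty,k]$ and positive elsewhere, with $f'\le1$.

Since $f(v)\le vf'(v)$ for $v\ge0$, the function $\psi=f(\varphi_j)\ge0$ satisfies

$$-\psi_t-\Delta\psi+d\psi\le0,\qquad\partial_\nu\psi+b\psi\le\mu_j,\qquad\psi(T)=0 .$$

By (A3), $w=c-y$ is a nonnegative supersolution with $\partial_\nu w+bw=u_c-u$. Green's formula gives

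$$\int_\Sigma f(\varphi_j)(u_c-u)\le\int_\Sigma w\mu_j\longrightarrow0 .$$

Hence $\int_\Sigma f(K^\top\mu)(u_c-u)\le0$, and the assertion follows. ∎

**Lemma 6.2** *$(\mathcal P)$ has a unique solution $\bar u\in L^\infty(\Sigma)$, and a Lagrange multiplier exists. For every multiplier, $K^\top\bar\mu$ is bounded.*

Proof: Fix a constant $u_0\in(u_a,\min u_c)$. Then $c-Ku_0\ge K(u_c-u_0)>0$ for $0<t\le T$, and $c>0$ at $t=0$. So $u_0$ is a Slater point.

For $R>|u_0|+\|u_c\|_\infty$, add the constraint $|u|\le R$. The resulting problem has a solution $u_R$, and the Karush–Kuhn–Tucker theorem in $C(\bar\Sigma)$ provides a measure $\mu_R\ge0$ on its active set. The control $u_R$ is the pointwise projection of $v_R:=a_{u_R}-K^\top\mu_R$ onto $[\max\{u_a,-R\},R]$.

Lemma 6.1 applies with $k=\|a_{u_R}-u_c\|_\infty$. For a fixed $p\in(N+1,\infty)$, it follows that

$$\|v_R\|_\infty+\|u_R\|_\infty\le C(1+\|u_R\|_p)\le\tfrac12\|u_R\|_\infty+C(1+\|u_R\|_2).$$

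Since $J(u_R)\le J(u_0)$, the left-hand side is bounded independently of $R$. For large $R$, the pair $(u_R,\mu_R)$ therefore satisfies (6.1).

Uniqueness of $\bar u$ follows from strict convexity. The last assertion is Lemma 6.1 with $k=\|a_{\bar u}-u_c\|_\infty$. ∎

**Lemma 6.3** *For every multiplier, $\bar u+K^\top\bar\mu=a_{\bar u}$ a.e. in a neighbourhood of the active set $\mathcal A$.*

Proof: Let $X_0\in\mathcal A$ and $\psi=a_{\bar u}-u_c$. We define $\varphi=K^\top\bar\mu$ at every point by its integral, so that $\varphi$ is lower semicontinuous. Since $u_a<\min u_c$, it suffices to show that

$$\operatorname*{ess\,limsup}_{X\to X_0}\varphi(X)\le\psi(X_0). \tag{6.3}$$

First, $\varphi(X_0)\le\psi(X_0)$. Otherwise (6.1) gives $u_c-\bar u\ge\gamma>0$ in a neighbourhood of $X_0$. Choose a smooth $v$ with $|v|\le\gamma$ such that $Kv|_{\bar\Sigma}$ is supported in this neighbourhood and positive at $X_0$. Let $y_v$ be the state of $v$.

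The function $\omega=y_v+\bar y-c$ is a subsolution with negative initial values. Its boundary datum $v+\bar u-u_c$ is nonpositive wherever $\omega>0$ on $\Sigma$. Testing with $\omega^+$ yields $\omega\le0$, which contradicts $\omega(X_0)>0$.

Now let $\gamma>0$ be arbitrary, and put $k=\psi(X_0)-\varphi(X_0)+\gamma>0$. Write $\varphi=\varphi_\delta+\varphi^\delta$, where $\varphi_\delta$ is the potential of the part of $\bar\mu$ within distance $\delta$ of $X_0$. By Lemma 2.3, the mass of this part tends to zero with $\delta$. The functions $\varphi^\delta$ are continuous at $X_0$ and increase as $\delta\downarrow0$, and $\varphi^\delta(X_0)\to\varphi(X_0)$.

Hence $X_0$ has a fixed neighbourhood in which $\varphi^\delta+k>\psi$ for all small $\delta$. Outside this neighbourhood, $\varphi_\delta\le k$ for small $\delta$. Fix such a $\delta$. On $\{\varphi_\delta>k\}$ we then have $\varphi>\psi$, and so $\bar u<u_c$.

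Lemma 6.1 gives $\varphi_\delta\le k$ a.e. The left-hand side of (6.3) is thus at most $k+\varphi(X_0)=\psi(X_0)+\gamma$. ∎

We can now state the main result.

**Theorem 6.1** *Assume (A1)–(A3), in particular $N\in\{2,3\}$. Then $(\mathcal P)$ has exactly one optimal control $\bar u\in L^\infty(\Sigma)$, and the state constraint has exactly one Lagrange multiplier $\bar\mu$. This multiplier is a measurable function, and*

$$0\le\bar\mu(x,t)\le\frac C{\sqrt{T-t}}\qquad\text{a.e. on }\Sigma .$$

Proof: By Lemmas 6.2 and 6.3, every multiplier satisfies (H). Theorem 5.1 gives the estimate.

Let $\mu$ be the difference of two multipliers. Then $K^\top\mu$ vanishes for $t>T$ and, by Lemma 6.3, near $\mathcal A$ in $\Sigma$. So it vanishes in a neighbourhood of $\operatorname{supp}\mu$ in $\Gamma\times\mathbb R$. Since $K^\top$ is elliptic, $\mu$ is smooth. The corresponding solution of (6.2) satisfies

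$$0=\int_\Sigma\mu\varphi\ge\int_Q|\nabla\varphi|^2+\int_\Sigma b\varphi^2 .$$

Hence $\mu=\partial_\nu\varphi+b\varphi=0$. ∎

The pointwise bound makes a weighted $L^1$-penalty exact.

**Corollary 6.1** *Let $\gamma\ge C$, with $C$ from Theorem 6.1. Then $\bar u$ is the unique minimizer of*

$$J(u)+\gamma\int_\Sigma\frac{(y-c)^+}{\sqrt{T-t}}\,d\sigma dt$$

*among all bounded controls $u\ge u_a$.*

Proof: The functional is at least $J(u)+\int_\Sigma\bar\mu(y-c)$. By (6.1), this is at least $J(\bar u)+\frac12\|u-\bar u\|_2^2$. ∎

## 7 TWO EXAMPLES

Take $b=d=0$, $\alpha_\Omega=\alpha_Q=0$ and $u_a=-\infty$. On $\bar\Sigma$, let $c=c(t)\ge0$ be smooth, positive at $t=0$ and zero for $t\ge T/3$. Suppose that $\bar u$ is feasible and that $\bar\mu\ge0$ is carried by its active set. By (6.1), they are the optimal control and the multiplier for $u_d:=\bar u+K^\top\bar\mu$.

**Example 7.1 (The rate is sharp).** Let $v$ be the bounded solution of $-v_t-\Delta v=0$ with $v=1$ on $\Sigma$ and $v(T)=0$. Then $\partial_\nu v\ge0$, $\int_\Sigma\partial_\nu v\le|\Omega|$, and $K^\top\partial_\nu v=1$ on $\Sigma$.

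Let $\chi(t)\ge0$ be smooth, zero for $t\le T/3$ and one for $t\ge2T/3$. Put $\bar u=0$ and $\bar\mu=\chi\,\partial_\nu v$. Then $u_d$ is smooth for $t<T$ and equals one for $2T/3\le t<T$, so $u_d\in C^\infty(\bar\Sigma)$. By (1.3), for $t$ close to $T$,

$$1=K^\top\bar\mu(x,t)\le C\int_t^T\frac{\|\bar\mu(t')\|_{L^\infty(\Gamma)}}{\sqrt{t'-t}}\,dt' .$$

This excludes $\|\bar\mu(t)\|_{L^\infty(\Gamma)}=o((T-t)^{-1/2})$.

**Example 7.2 (The multiplier can jump).** Let $\Omega$ be the unit disc, $\theta$ the polar angle, and $w_0=(\max\{\sin\theta,0\})^2$. Choose a smooth periodic $f$ that equals $2\cos2\theta$ on $[0,\pi]$ and is nonnegative on $[\pi,2\pi]$. Then $\mu_0=f-w_0''$ is nonnegative, $\mu_0w_0=0$, and $\mu_0$ jumps at $\theta=0$ and $\theta=\pi$.

Let $h_0$ be the harmonic extension of $w_0$, and put $h_1=x\cdot\nabla h_0$. For $0<\gamma<1$ we have $h_0\in C^{1+\gamma}(\bar\Omega)$ and $h_1\in C^\gamma(\bar\Omega)$. The function $h_1$ is harmonic, with $\partial_\nu h_1=-w_0''$ in the weak sense.

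Take a nonnegative $\chi\in C_c^\infty(T/3,T)$, $\chi\not\equiv0$, and solve

$$\partial_ty_1-\Delta y_1=\chi'h_0,\qquad y_1|_\Sigma=0,\qquad y_1(0)=0,$$

$$-\partial_t\varphi_1-\Delta\varphi_1=\chi'h_1,\qquad\partial_\nu\varphi_1=\chi f,\qquad\varphi_1(T)=0 .$$

The control $\bar u=\partial_\nu y_1-\chi h_1$ has the state $y_1-\chi h_0$, which equals $-\chi w_0\le c$ on $\Sigma$. The function $\bar\mu=\chi\mu_0$ is carried by the active set, and $K^\top\bar\mu=\chi h_1+\varphi_1$.

Hence $u_d=\partial_\nu y_1+\varphi_1$, which belongs to $C^{2,1}(\bar\Sigma)$ by the Schauder estimates. Thus (A1)–(A3) hold, and the unique multiplier is discontinuous.
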